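\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{\bf A Short Proof of the Generalization Bound for\\ Vanilla Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Zhao bounded the generalization error of vanilla Recurrent Neural Networks (RNNs) using spectral norms and a count of the weights. Their proof passes through covering numbers, Dudley's entropy integral, the contraction lemma and Rademacher complexity. We prove their theorem with none of these. Poorly generalizing weights occupy too little volume to contain a shrunken copy of the parameter set, so every network is close to one that generalizes. Three features are worth noting: (1) the only result quoted, beyond Fubini's theorem and Markov's inequality, is Hoeffding's inequality; (2) one event serves all margin values, with no union bound over margins; (3) the constant and the required sample size are explicit.
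\end{abstract}

\section{Introduction}\label{sec:intro}

Recurrent Neural Networks (RNNs) are a standard model for sequential data such as text and speech. They apply the same weights at every time step, so their depth grows with the input while their number of parameters stays fixed. \citet{chen2019} turned this into a margin bound that is polynomial in the width and the sequence length, even when the recurrent matrix has spectral norm above one. The earlier bound of \citet{zhang2018} is exponential in the sequence length in that regime.

This paper concerns the proof of their bound. We ask two questions:

\smallskip
\noindent\emph{\textbf{Q.1) Can it be proved without Rademacher complexity and without covering numbers?}}

\noindent\emph{\textbf{Q.2) Can all margin values be handled in a single step?}}
\smallskip

A vanilla RNN with weights $\theta=(U,V,W)$ reads $x_1,\dots,x_T\in\RR^{d_x}$ and computes
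\[
h_0=0,\qquad h_t=\sigma_h(Uh_{t-1}+Wx_t),\qquad y_t=\sigma_y(Vh_t).
\]
Here $U\in\RR^{d_h\times d_h}$, $V\in\RR^{d_y\times d_h}$, $W\in\RR^{d_h\times d_x}$, and the activations act entrywise. The number of weights is $d^2$, where $d=\sqrt{d_xd_h+d_h^2+d_hd_y}$. The sample $S$ consists of $m$ independent copies of a labeled test sequence $(x_t,z_t)_{t=1}^T$. Dependence within a sequence is arbitrary.

\medskip
\noindent\textbf{Our Contribution.} We answer both questions affirmatively, with a short and complete proof of the main theorem of \citet{chen2019}.

\begin{theorem}[informal]\label{thm:informal}
Suppose that the inputs, the spectral norms of the weights and the hidden activation are bounded, and that both activations are Lipschitz. Let $r_t$ be the resulting bound on $\norm{y_t}$. With high probability, for all networks, times $t$ and margins $\gamma>0$,
\[
\textup{test error}\;\le\;\textup{empirical ramp risk at margin }\gamma\;+\;\tilde O\Big(\frac{d\,r_t}{\sqrt m\,\gamma}+\frac1{\sqrt m}\Big).
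\]
\end{theorem}

The formal statement is Theorem \ref{thm:main}. Two observations shorten its proof. First, shrinking the parameter set by a factor $\epsilon$ toward any of its points leaves a fraction $\epsilon^{d^2}$ of its volume. With high probability the weights that overfit occupy less than this, so each shrunken copy contains weights that do not. Second, it is enough to apply this to one indicator function, which does not involve $\gamma$. The monotonicity of the ramp then gives the bound for every $\gamma$, including its factor $r_t/\gamma$.

\medskip
\noindent\textbf{Comparison with Existing Proofs.} \citet{chen2019} follow the route of \citet{bartlett2017}, from covering numbers through Dudley's integral to Rademacher complexity. So do \citet{bleistein2023} for controlled differential equations and \citet{cheng2024} for RNNs with Frobenius norm constraints. \citet{mousavi2025} replace the integral by a discretization at one scale, keeping the other two steps. \citet{long2020} treat general Lipschitz parameterized classes by citing empirical process inequalities.

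The simplest existing approach that we know is the textbook one: construct a net, apply Hoeffding's inequality at each of its points, and take a union bound \citep[e.g.,][Section 14.4]{petersen2024}. It treats one Lipschitz loss, and hence one $\gamma$. As usually run, it needs two additions to reach the full theorem. One is a further union bound over a grid of margins \citep[as in][Theorem 2]{koltchinskii2002}, whose cost must then be absorbed. The other is a range estimate for the loss, to make the complexity term decay like $1/\gamma$ for large $\gamma$. Our proof constructs no net, and replaces both additions by the pointwise inequality \eqref{eq:ramp}. Table \ref{tab:compare} summarizes the differences.

\begin{table}[h]
\centering\small
\caption{What each proof uses once the sensitivity of the output to the weights is bounded.}
\label{tab:compare}
\begin{tabular}{l|l|l|l}
\hline
 & \citet{chen2019} & Net argument & This paper\\\hline
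Geometry & packing and covering & covering lemma & scaling of volume\\\hline
Probability & McDiarmid, symmetrization, & Hoeffding, union & Hoeffding, Markov\\
 & Dudley's integral & bound over the net & \\\hline
Factor $1/\gamma$ & contraction lemma & range estimate & inequality \eqref{eq:ramp}\\\hline
All $\gamma$ at once & stated; the cited Rademacher & union bound over & inequality \eqref{eq:ramp}\\
 & theorem treats one $\gamma$ & a grid of margins & \\\hline
\end{tabular}
\end{table}

The individual ideas have precedents, and our contribution is their combination. The shrunken copy comes from the analysis of universal portfolios by \citet{blum1999}. Bounding the measure of the bad hypotheses by averaging is the basic step of PAC-Bayesian theory \citep{mcallester1999}. Volume ratios appear in the margin bounds of \citet{shawe1997} and \citet{herbrich2000}, and \citet{alquier2021} treats Lipschitz losses with a uniform prior. Comparing two classifiers at half the margin goes back at least to \citet{bartlett1998} and \citet{schapire1998}. Our Lemma \ref{lem:stable} is a condensed form of the Lipschitz estimate of \citet{chen2019}, which we prove from scratch.

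\medskip
\noindent\textbf{Notations:} $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix. Logarithms are natural, and $\tilde O$ suppresses logarithmic factors. The symbols $\PP,\EE$ refer to the test sequence, and $\hat\PP,\hat\EE$ are the corresponding averages over the $m$ sequences of $S$.

\section{Generalization of Vanilla RNNs}\label{sec:theory}

We work under the three assumptions of \citet{chen2019}. All constants in them are positive.

\begin{assumption}\label{as:1}
Almost surely, $\norm{x_t}\le B_x$ for every $t\le T$.
\end{assumption}

\begin{assumption}\label{as:2}
The weights lie in the convex body
\[
\Theta=\{(U,V,W):\norm U\le B_U,\ \norm V\le B_V,\ \norm W\le B_W\}\subset\RR^{d^2}.
\]
\end{assumption}

\begin{assumption}\label{as:3}
The function $\sigma_h$ is $\rho_h$-Lipschitz, $\sigma_y$ is $\rho_y$-Lipschitz, both vanish at $0$, and $|\sigma_h|\le b$.
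\end{assumption}

Let $\cF_t$ consist of the maps $f_t:(x_1,\dots,x_t)\mapsto y_t$ with $\theta\in\Theta$. Labels lie in $\{1,\dots,K\}$ with $K=d_y\ge2$, so $d\ge2$. The prediction $\tilde z_t$ is the index of a largest entry of $y_t$. The margin and the empirical ramp risk are
\[
\cM(y,z)=[y]_z-\max_{j\ne z}[y]_j,\qquad
\hat\cR_\gamma(f_t)=1-\hat\EE\,\varphi_\gamma\big(\cM(y_t,z_t)\big),
\]
where $\varphi_\gamma(u)=\min\{1,\max\{u,0\}/\gamma\}$ is one minus the usual ramp loss. Put
\begin{gather*}
\beta=\rho_hB_U,\qquad a=\rho_hB_xB_W,\qquad G_t=\sum_{j=0}^{t-1}\beta^j=\frac{\beta^t-1}{\beta-1},\\
\lambda_t=\min\{b\sqrt d,\,aG_t\},\qquad r_t=\rho_yB_V\lambda_t,\qquad \kappa=\max\{1,\,a/(b\sqrt d)\},
\end{gather*}
where the quotient is read as $t$ when $\beta=1$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:3}, let $\delta\in(0,1)$ and $m\ge\kappa$. With probability at least $1-\delta$ over $S$, simultaneously for all $t\le T$, $f_t\in\cF_t$ and $\gamma>0$,
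\begin{equation}\label{eq:main}
\PP(\tilde z_t\ne z_t)\le\hat\cR_\gamma(f_t)+\sqrt{\frac{\log(2/\delta)}{2m}}
+\frac{8\,d\,\rho_yB_V\lambda_t\sqrt{\log\big(t\sqrt{dm}\,\frac{\beta^t-1}{\beta-1}\big)}}{\sqrt m\,\gamma}.
\end{equation}
\end{theorem}

\begin{remark}
This implies Theorem 2 of \citet{chen2019}, which has a factor $3$ on the middle term, an unspecified constant in place of $8$, and an unspecified lower bound on $m$. Our threshold $\kappa$ does not depend on $t$, $T$, $\gamma$, $\delta$ or the distribution. Section \ref{sec:refined} gives a version for every $m$.
\end{remark}

\section{Proof of Main Results}\label{sec:proof}

This section contains the entire proof. For $\theta\in\Theta$ and $0<\epsilon\le1$, define the shrunken copy
\[
\Theta_\epsilon(\theta)=(1-\epsilon)\theta+\epsilon\Theta .
\]
It lies in $\Theta$ by convexity, and its volume is $\epsilon^{d^2}$ times that of $\Theta$. We show that all its points compute nearly the same output as $\theta$, and that one of them generalizes. We then transfer the guarantee back to $\theta$.

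\begin{lemma}\label{lem:stable}
Let $y_t$ and $y_t'$ be the outputs of $\theta\in\Theta$ and $\theta'\in\Theta_\epsilon(\theta)$ on the same inputs of norm at most $B_x$. Then
\[
\norm{y_t}\le r_t\qquad\text{and}\qquad\norm{y_t-y_t'}\le4\epsilon\kappa G_t^2\,r_t.
\]
\end{lemma}

\begin{proof}
Since $G_s=\beta G_{s-1}+1$, induction on $s$ gives
\[
\norm{h_s}\le\beta\norm{h_{s-1}}+a\le aG_s .
\]
Also $\norm{h_t}\le b\sqrt{d}$ because $d_h\le d$, and the first claim follows.

Next, $\norm{U-U'}\le2\epsilon B_U$, and likewise for $V$ and $W$. Let $e_s=\norm{h_s-h_s'}$. Using $Uh-U'h'=U'(h-h')+(U-U')h$, we get for $s\le t$
\[
e_s\le\beta e_{s-1}+2\epsilon\big(\beta\norm{h_{s-1}}+a\big)\le\beta e_{s-1}+2\epsilon aG_t .
\]
As $e_0=0$, this gives $e_t\le2\epsilon aG_t^2$. Splitting $Vh_t-V'h_t'$ in the same way,
\[
\norm{y_t-y_t'}\le\rho_yB_V\big(e_t+2\epsilon\norm{h_t}\big)\le4\epsilon\rho_yB_V\,aG_t^2 .
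\]
Finally $a\le\kappa\lambda_t$, since $a\le\kappa b\sqrt d$ and $\kappa G_t\ge1$.
\end{proof}

We use the inequality of \citet{hoeffding1963}: an average of $m$ i.i.d.\ random variables in $[0,1]$ exceeds its mean by more than $\Delta>0$ with probability at most $e^{-2m\Delta^2}$.

\begin{lemma}\label{lem:volume}
Let $g_\theta\in[0,1]$ be a jointly measurable function of $\theta$ and a labeled sequence. Fix $\epsilon\in(0,1]$ and $\delta_0\in(0,1)$. With probability at least $1-\delta_0$ over $S$, for every $\theta\in\Theta$ there is a $\theta'\in\Theta_\epsilon(\theta)$ with
\[
\hat\EE g_{\theta'}\le\EE g_{\theta'}+\Delta,\qquad\text{where}\quad
\Delta=\sqrt{\frac{d^2\log(1/\epsilon)+\log(1/\delta_0)}{2m}}.
\]
\end{lemma}

\begin{proof}
Call $\theta'$ bad if it violates the inequality. By Hoeffding, a fixed $\theta'$ is bad with probability at most $\delta_0\epsilon^{d^2}$. By Fubini, the fraction of the volume of $\Theta$ that is bad has expectation at most $\delta_0\epsilon^{d^2}$. By Markov, this fraction is strictly less than $\epsilon^{d^2}$ with probability at least $1-\delta_0$. In that case the bad set is too small to contain any $\Theta_\epsilon(\theta)$.
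\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t$. Write $M_\theta=\cM(y_t,z_t)$ and $Q=t\sqrt{dm}\,G_t$, and set
\[
\epsilon=Q^{-4},\qquad\eta=2r_t/m,\qquad\delta_0=\delta/(2t^2).
\]
Then $4\epsilon\kappa G_t^2\le1/m$, because $\kappa\le m$ and $d\ge2$. The margin is $2$-Lipschitz in $y$ and vanishes at $y=0$, so Lemma \ref{lem:stable} gives
\begin{equation}\label{eq:close}
M_\theta\le2r_t\qquad\text{and}\qquad|M_\theta-M_{\theta'}|\le\eta\quad\text{for all }\theta'\in\Theta_\epsilon(\theta).
\end{equation}
Apply Lemma \ref{lem:volume} to $g_\theta=\one\{M_\theta>\eta\}$. With probability at least $1-\delta_0$, every $\theta$ has a $\theta'$ for which
\begin{equation}\label{eq:sandwich}
\hat\PP(M_\theta>2\eta)\le\hat\PP(M_{\theta'}>\eta)\le\PP(M_{\theta'}>\eta)+\Delta\le\PP(M_\theta>0)+\Delta .
\end{equation}

This event does not involve $\gamma$. For any $\gamma>0$, the function $\varphi_\gamma$ is nonnegative and nondecreasing, so
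\begin{equation}\label{eq:ramp}
\varphi_\gamma(M_\theta)\le\varphi_\gamma(2\eta)+\varphi_\gamma(2r_t)\,\one\{M_\theta>2\eta\}.
\end{equation}
Average over $S$, and use \eqref{eq:sandwich} and $\varphi_\gamma\le1$. The result is
\[
1-\hat\cR_\gamma(f_t)\le\varphi_\gamma(2\eta)+\PP(M_\theta>0)+\varphi_\gamma(2r_t)\Delta.
\]
A positive margin forces a correct prediction, and therefore
\begin{equation}\label{eq:key}
\PP(\tilde z_t\ne z_t)\le\hat\cR_\gamma(f_t)+\frac{2\eta}{\gamma}+\min\Big\{1,\frac{2r_t}{\gamma}\Big\}\Delta .
\end{equation}

It remains to substitute. Since $t\le Q$ and $d^2\log Q\ge4\log\sqrt2>1$,
\[
\Delta\le2d\sqrt{\frac{\log Q}{m}}+\sqrt{\frac{\log(2/\delta)}{2m}}
\qquad\text{and}\qquad
2\eta\le4r_t\,d\sqrt{\frac{\log Q}{m}} .
\]
Bound the minimum in \eqref{eq:key} by $2r_t/\gamma$ on the first part of $\Delta$ and by $1$ on the second. This gives \eqref{eq:main}. The failure probabilities for all $t$ add up to at most $\sum_{t\ge1}\delta/(2t^2)<\delta$.
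\end{proof}

\section{Refined Generalization Bounds}\label{sec:refined}

Inequality \eqref{eq:key} says more than \eqref{eq:main}. Leaving $\eta$ free also removes the condition on $m$.

\begin{theorem}\label{thm:refined}
Under Assumptions \ref{as:1}--\ref{as:3}, fix $m\ge1$, $t\le T$, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $f_t\in\cF_t$ and $\gamma>0$,
\[
\PP(\tilde z_t\ne z_t)\le\hat\cR_\gamma(f_t)+\frac{2\eta}{\gamma}
+\min\Big\{1,\frac{2r_t}{\gamma}\Big\}\sqrt{\frac{d^2\log\big(1+8\kappa G_t^2r_t/\eta\big)+\log(1/\delta)}{2m}}.
\]
\end{theorem}

\begin{proof}
Take $\epsilon=(1+8\kappa G_t^2r_t/\eta)^{-1}$ and $\delta_0=\delta$. Lemma \ref{lem:stable} again gives \eqref{eq:close}, and the derivation of \eqref{eq:key} is unchanged.
\end{proof}

Take $\eta=1/m$ and regard the constants in the assumptions as fixed. Apart from the term $2/(m\gamma)$, the gap is $\tilde O(d/\sqrt m)$ for $\beta\le1$ and $\tilde O(d\sqrt{t/m})$ for $\beta>1$. In comparison, the last term of \eqref{eq:main} is $\tilde O(\sqrt{d^3t}/(\sqrt m\gamma))$ for $\beta>1$. For a single fixed $\gamma$ these improved rates also follow from the net argument, or from the general lemma of \citet{long2020}, so we do not claim them as new.

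\section{Extensions to General Losses}\label{sec:extension}

\citet{chen2019} also state their theorem informally for bounded Lipschitz losses. The same two lemmas prove that version. Let $\ell(y,z)$ be a measurable loss with an arbitrary response $z$ and any $d_y\ge1$. Suppose that, on the set of possible network outputs, $\ell$ is $L$-Lipschitz in $y$ and $|\ell|\le B$, where $L,B>0$. Write $\cR(f_t)=\EE\,\ell(y_t,z_t)$ and $\hat\cR(f_t)=\hat\EE\,\ell(y_t,z_t)$.

\begin{theorem}\label{thm:general}
Under Assumptions \ref{as:1}--\ref{as:3}, let $\delta\in(0,1)$ and $m\ge\max\{\kappa,2\}$. With probability at least $1-\delta$, for all $t\le T$ and $f_t\in\cF_t$,
\[
\cR(f_t)\le\hat\cR(f_t)+\frac{6L\,d\,r_t\sqrt{\log(t\sqrt{dm}\,G_t)}}{\sqrt m}+6B\sqrt{\frac{\log(4t^2/\delta)}{2m}}.
\]
\end{theorem}

Appendix \ref{app:general} gives the proof, which applies Lemma \ref{lem:volume} to the loss centered at the zero network.

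\section{Discussions and Open Problems}\label{sec:discussion}

\noindent\textbf{(I) The sample size condition.} A bound of the form \eqref{eq:main} with absolute constants needs a threshold on $m$ that grows with $B_W$. To see this, take $T=d_x=d_h=1$, $K=2$, $\sigma_h=\sin$, $\sigma_y$ the identity, and all constants other than $B_W$ equal to $1$. Let the input be uniform on $[0,1]$ and the label an independent fair coin, so every network has error $1/2$.

The $m$ sample inputs $\xi_1,\dots,\xi_m$ are almost surely linearly independent over $\mathbb Q$. Kronecker's theorem then says that $\{(w\xi_i)_{i\le m}:w\in\RR\}$ is dense modulo $2\pi$. Hence $V=(1,0)^\top$ and some $W=w$ achieve $\hat\cR_{1/2}=0$. For fixed $m$, the probability that such a $w$ exists in $[-B_W,B_W]$ tends to $1$ as $B_W\to\infty$. Yet $\lambda_1\le\sqrt2$, so the other terms of \eqref{eq:main} vanish as $m\to\infty$, uniformly in $B_W$.

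\medskip
\noindent\textbf{(II) Other architectures.} We have not revisited the further results of \citet{chen2019} on other matrix norms or on gated and convolutional RNNs. Only Lemma \ref{lem:stable} uses the recurrence, so another model with a convex body of parameters needs only its own version of that lemma.

\medskip
\noindent\textbf{(III) Beyond parameter counting.} The factor $d$ comes from shrinking all $d^2$ directions equally. Can shrinking only the directions to which a trained RNN is sensitive give a better bound with an equally short proof?

\appendix

\section{Proof in Section \ref{sec:extension}}\label{app:general}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix $t$, and set
\[
Q=t\sqrt{dm}\,G_t,\qquad\epsilon=Q^{-4},\qquad\delta_0=\frac{\delta}{4t^2},\qquad u=\sqrt{\frac{\log(1/\delta_0)}{2m}}.
\]
Here $d^2\ge3$ and $m\ge2$, so $d^2\log Q>1$ and $4\epsilon\kappa G_t^2\le4/(3m)$.

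Let $D_\theta=\ell(0,z_t)-\ell(y_t,z_t)$ and $w=\min\{2Lr_t,4B\}$. Note that $0$ is the output of the zero network. By Lemma \ref{lem:stable}, $|D_\theta|\le w/2$, and $|D_\theta-D_{\theta'}|\le4Lr_t/(3m)$ for $\theta'\in\Theta_\epsilon(\theta)$. Apply Lemma \ref{lem:volume} to $g_\theta=1/2+D_\theta/w$. With probability at least $1-\delta_0$, every $\theta$ satisfies
\[
\hat\EE D_\theta-\EE D_\theta
\le\frac{8Lr_t}{3m}+w\Big(d\sqrt{\frac{2\log Q}{m}}+u\Big)
\le6L\,d\,r_t\sqrt{\frac{\log Q}{m}}+4Bu,
\]
where we used $8/3+2\sqrt2<6$. By Hoeffding's inequality, with probability at least $1-\delta_0$,
\[
\EE\,\ell(0,z_t)-\hat\EE\,\ell(0,z_t)\le2Bu.
\]
The left sides of these two displays add up to $\cR(f_t)-\hat\cR(f_t)$. The total failure probability is at most $\sum_{t\ge1}\delta/(2t^2)<\delta$.
\end{proof}

\end{document}
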